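\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Js}{J^{\mathrm{s}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Networked Storage Operation without Real-Time Coordination:\\ A Boundary Law for Smooth Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal operation of a storage network under uncertainty makes every decision depend on every disturbance. Large grids are instead divided into clusters that agree on their interchange in advance. This paper bounds the cost of that arrangement relative to the exact centralized stochastic optimum. Consider a DC network with $n$ buses, $k+1$ of which lie on cluster boundaries, and with hard limits on lines and storages. Suppose that each bus has an unconstrained balancing resource whose cost is convex with a $\beta$-Lipschitz derivative. Suppose also that forecast errors have scale $\sigma$ and are linear in temporally independent innovations satisfying Talagrand's transportation inequality, as Gaussian innovations do. We prove that fixing the boundary phase angles at their expected optimal values, and ending all communication between clusters, costs
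$O\big(\beta\sigma^2k\log[(n/k)(2+U/\sigma)]\big)$
per period for the whole network, where $U$ bounds the storage power ratings. The bound does not otherwise depend on the topology, susceptances, line ratings, storage capacities, leakage or horizon. A radial example shows that the logarithm cannot be removed and that a refined form of the bound is asymptotically tight within a factor of two. Without storage, the best schedule loses at most $12\beta\sigma^2k$. With nonsmooth costs or discrete disturbances, the loss can grow as $\sqrt n$ for fixed $k$.
\end{abstract}

\section{Introduction}
A grid with many renewable generators absorbs forecast errors by storing them and by sending them elsewhere. The two mechanisms interact. The value of energy in one battery depends on future congestion, and hence on the levels and forecasts at all other buses. The optimal control policy is therefore a function of the state of the whole network.

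No operator has that state in real time. An interconnection is run by many cluster controllers, and their interchange is scheduled before the disturbances are known. The basic question about this architecture is how much it loses. One might expect a loss proportional to the number of buses. Under centralized control, a tie line serving $N$ buses can carry a fluctuation with variance of order $N$, and absorbing it at the end of the line has a quadratic cost of order $N$. Spreading the correction over the cluster would be cheaper, but congestion may prevent this. With storage, the correction may also have to begin before the fluctuation is known.

Earlier work falls into two groups. The first keeps the coordination and distributes the computation. Qin, Chow, Yang and Rajagopal \cite{QCYR}, whose model we adopt with small changes, give an online modified greedy (OMG) policy with a sub-optimality bound that is a sum over all storages. Their clusters implement it by running the alternating direction method of multipliers (ADMM) to convergence in every period. Kraning et al.\ \cite{Kraning} treat the deterministic problem by message passing. The second group restricts the information. Stochastic and robust interchange schedules, including schedules of boundary angles, are computed in \cite{JZT,JT,GBT,GJT}. Lin and Bitar \cite{LB} design decentralized storage controllers and bound their sub-optimality numerically for each instance. A priori bounds, which decay exponentially with the information radius, are known for linear-quadratic control \cite{Shin,ZM} and for strongly convex online optimization \cite{Lin}. Their constants depend on the conditioning of the system, and \cite[Remark 3.11]{Shin} leaves constrained control as future work. We know of no earlier a priori bound for constrained storage networks that scales with the boundary and is uniform in the line parameters.

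This paper proves such a bound, for smooth convex costs and disturbances that satisfy a transportation inequality (Assumption~\ref{ass}). First, each scheduled boundary angle costs at most $\beta\sigma^2$ times a logarithm (Theorem~\ref{thm:main}). For comparison, $\beta\sigma^2/2$ is what a single bus with a quadratic cost pays to absorb its own error. The benchmark is the true optimum, for storages of any size. Second, the logarithm is caused by storage. It is absent without storage (Theorem~\ref{thm:static}) and present on a radial network with ideal storage (Theorem~\ref{thm:lower}). Third, in the stationary setting one constant vector of angles suffices, so the ADMM messages between clusters in \cite{QCYR} can be dropped at the same price (Corollary~\ref{cor:omg}). Finally, for Lipschitz costs that are not smooth, the worst-case loss is of order $\sqrt{nk}$ up to a logarithmic factor.

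The proof draws the entire path of the boundary angles in advance. It then runs a centralized controller on simulated disturbances that are consistent with this path and close to the real ones. Several ingredients are borrowed. The sequential coupling is that of Marton \cite{Marton} and Talagrand \cite{Talagrand}. Measuring adaptivity by mutual information follows \cite{RZ,XR}, and a transportation inequality is used in \cite{Tardif} to bound the value of price information in storage bidding. Lemma~\ref{lem:root} is the self-bounding property of smooth nonnegative functions \cite{SST}, applied here to Bellman residuals. The shrinkage in Lemma~\ref{lem:info} is in the spirit of \cite{BK}.

Section~\ref{sec:model} states the problem. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:online} treats online control over an infinite horizon. Section~\ref{sec:ex} contains the lower bounds, and Section~\ref{sec:end} concludes. The main proofs are in the appendices.

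\section{Problem Formulation}\label{sec:model}
\subsection{Centralized Problem}
The grid is a connected graph on $n$ buses.\footnote{Notation: $|\cdot|$ is the Euclidean norm, $W_2$ the quadratic Wasserstein distance, $\KL$ the relative entropy and $I$ the mutual information. Logarithms are natural.} Line $ij$ has susceptance $B_{ij}>0$ and finite rating $F_{ij}>0$, and it carries $f_{ij}=B_{ij}(\theta_i-\theta_j)$. Let $\Theta$ be the compact convex set of angle vectors that vanish at a reference bus and satisfy $|f_{ij}|\le F_{ij}$ on all lines. Write $(L\theta)_i=\sum_j f_{ij}$. In periods $t=1,\dots,T$, each bus has the following devices.
\begin{itemize}
\item \emph{Net supply.} The vector of renewable generation minus load is
\begin{equation}\label{eq:delta}
\delta(t)=\mu(t)+\sum_{j=1}^t D(t,j)\,\xi(j).
\end{equation}
The means $\mu(t)$ are arbitrary and the matrices $D(t,j)$ are deterministic and diagonal. The innovations $\xi(1),\dots,\xi(T)\in\R^n$ are independent, centered and square integrable. The coordinates of each $\xi(t)$ may be dependent. Bus $i$ observes $\xi_i(t)$ at the start of period $t$.
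\item \emph{Storage.} The levels lie in a box $\mathcal S=[S^{\min},S^{\max}]$ and obey $s(t+1)=\Lambda s(t)+u(t)$, where $\Lambda$ is diagonal with entries $\lambda_i\in(0,1]$ and $s(1)$ is given. The set of admissible controls,
\[
\mathcal U(s)=\{u:\ U^{\min}\le u\le U^{\max},\ \Lambda s+u\in\mathcal S\},
\]
is assumed nonempty for every $s\in\mathcal S$. Put $U=\max_i(U_i^{\max}-U_i^{\min})/2$. A bus without storage has all four limits equal to zero.
\item \emph{Balancing resource.} It supplies any $r_i(t)\in\R$ at a deterministic convex cost $g_{i,t}(r_i(t))$ of at most quadratic growth. Put $g_t(r)=\sum_i g_{i,t}(r_i)$.
\end{itemize}
A policy $\pi$ chooses $u(t)$ and $\theta(t)$ as Borel functions of $\xi(1),\dots,\xi(t)$. The centralized problem is
\begin{subequations}\label{eq:P}
\begin{align}
\text{minimize}\quad & J(\pi)=\frac1T\,\E\sum_{t=1}^T g_t(r(t))\\
\text{subject to}\quad & r(t)=u(t)+L\theta(t)-\delta(t),\\
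& u(t)\in\mathcal U(s(t)),\quad \theta(t)\in\Theta\quad\text{almost surely}.
\end{align}
\end{subequations}
Its value $J^\star$ is attained (Appendix~\ref{app:dp}).

We call a policy \emph{economically dispatched} if $\theta(t)$ minimizes $g_t(u(t)-\delta(t)+L\theta)$ over $\Theta$ almost surely. Angles do not affect the future, so every policy can be given this property without raising its cost. Optimal policies have it.

\subsection{Cluster based Control with a Schedule}
Partition the buses into at least two clusters. A \emph{tie line} joins two clusters, and its ends are \emph{boundary buses}. Let there be $k+1$ boundary buses. Take one of them as the reference, and let $H\theta\in\R^k$ list the angles at the others.

A \emph{schedule} is a deterministic sequence $y=(y(1),\dots,y(T))$ in $H\Theta$. It fixes every tie-line flow. Let $\Js(y)$ be the value of \eqref{eq:P} under the additional constraints $H\theta(t)=y(t)$.

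\begin{lemma}[Separation]\label{lem:sep}
For every schedule $y$, the value $\Js(y)$ is attained by a policy in which each cluster uses only $y$ and the innovations at its own buses.
\end{lemma}

The price of giving up real-time coordination is thus at most
\[
\Pi=\inf_y \Js(y)-J^\star .
\]
This is a cost per period for the whole network. All line and storage limits remain hard constraints.

\section{Mean Schedule Algorithm for Networked Storage Control}\label{sec:alg}
\subsection{Algorithm}
\noindent{\bf Input Data.} The model above and any economically dispatched centralized policy $\pi$. The policy is only simulated.

\noindent{\bf Offline Phase.} Compute $\bar y(t)=\E[H\theta^\pi(t)]$ for each $t$. Give each cluster the entries for both ends of its tie lines.

\noindent{\bf Online Phase.} Each cluster holds its boundary angles at $\bar y(t)$ and controls its own devices optimally, as in Lemma~\ref{lem:sep}. No messages pass between clusters.

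\subsection{Performance Guarantees}
\begin{assumption}\label{ass}
The following hold with finite $\beta,\sigma>0$.
\begin{itemize}
\item[{\bf A1}] Smooth costs: each $g_{i,t}$ has a $\beta$-Lipschitz derivative.
\item[{\bf A2}] Transportation inequality: the law $P_t$ of $\xi(t)$ satisfies $W_2(Q,P_t)^2\le2\,\KL(Q\|P_t)$ for every probability measure $Q$.
\item[{\bf A3}] Fading memory: $\|D(t,j)\|\le\alpha_{t-j}$, where $\sum_{h\ge0}\big(\sum_{l\ge h}\alpha_l\big)^2\le\sigma^2$.
\end{itemize}
\end{assumption}
The standard Gaussian law satisfies A2 \cite{Talagrand}. The inequality is preserved by products and by $1$-Lipschitz maps, and it implies that each coordinate has variance at most one \cite{GL}. It therefore holds for Gaussian laws with covariance at most the identity, and for the standard Gaussian conditioned on a box, which is a $1$-Lipschitz image of it \cite{Caffarelli}. For Gaussian errors that are independent over time, $\sigma^2$ can be taken to be the largest eigenvalue of their covariance matrices.

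\begin{theorem}[Boundary law]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\pi$ be economically dispatched. Put
\[
\kappa=\beta\sigma^2k,\qquad
\rho^2=\frac1T\sum_{t,i}\Var\big(u_i^\pi(t)-\delta_i(t)\big),\qquad
\ell=1+\log\Big(1+\frac{3\rho^2}{k\sigma^2}\Big).
\]
Then the mean schedule $\bar y$ of $\pi$ satisfies
\begin{equation}\label{eq:main}
\sqrt{\Js(\bar y)-J^\star}\ \le\ \sqrt{J(\pi)-J^\star+\kappa}+\sqrt{\kappa\ell}.
\end{equation}
In particular, if $\pi$ is optimal, then
\begin{equation}\label{eq:law}
\Pi\le\Js(\bar y)-J^\star\le\kappa\big(1+\sqrt\ell\big)^2\le4\beta\sigma^2k\,\bar\ell,
\qquad
\bar\ell=1+\log\Big(1+\frac{3n}{k}\Big(1+\frac U\sigma\Big)^2\Big).
\end{equation}
\end{theorem}

The number of buses and the power ratings enter only through the logarithm. No strong convexity, constraint qualification or bound on marginal prices is needed, and the set of congested lines may change arbitrarily with the disturbances. Without storage, the logarithm disappears as well.

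\begin{theorem}[No storage]\label{thm:static}
If Assumption~\ref{ass} holds and there is no storage, then $\Pi\le12\beta\sigma^2k$.
\end{theorem}

\begin{corollary}[Nonsmooth costs]\label{cor:lip}
If A2 and A3 hold and each $g_{i,t}$ is convex and $c$-Lipschitz, then $\Pi\le c\,\sigma\sqrt{8nk\bar\ell}$.
\end{corollary}

\begin{remark}[Scope of A1]
It is enough for one unconstrained resource at each bus to have a smooth cost. Adding generators with capacity limits and piecewise linear costs replaces $g_{i,t}$ by an infimal convolution, which still satisfies A1. A random price $p$ in a cost $\beta r^2/2+pr$ is equivalent to shifting the net supply by $-p/\beta$. Other forms of random cost are not covered.
\end{remark}

\begin{remark}[Other Network Models]
The proofs of Theorems~\ref{thm:main} and~\ref{thm:static} use only that $\Theta$ is compact and convex, that $L$ is linear, and that $H$ is linear with values in $\R^k$. They apply to schedules of net interchange, and to convex relaxations of AC power flow with $H$ listing the shared variables.
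\end{remark}

\section{Distributed Online Control without Message Passing}\label{sec:online}
Suppose now that the costs do not depend on $t$, and that $\delta(t)=\mu+\sigma\xi(t)$ with i.i.d.\ innovations. Let $J_\infty$ denote the upper limit of the average cost as $T\to\infty$, and let $J_\infty^\star$ be its infimum over centralized policies.

The OMG policy of \cite{QCYR} minimizes $\sum_i[(\lambda_i/W_i)(s_i+\Gamma_i)u_i+g_i(r_i)]$ in each period, subject to the power ratings and the network constraints. Its guarantee assumes compactly supported disturbances, feasible and controllable storages with $U_i^{\max}-U_i^{\min}<S_i^{\max}-S_i^{\min}$, and parameters $(\Gamma_i,W_i)$ in ranges specified there. Under these hypotheses OMG is feasible and within $\sum_iM_i/W_i$ of the optimal average cost, where $M_i$ is an explicit function of $\Gamma_i$ and the parameters of storage $i$ \cite[Theorem 1]{QCYR}. The same holds for the problem with added bounds on the phase angles \cite[Remark 3]{QCYR}. Once the boundary angles are fixed, the OMG program splits into one program per cluster.

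\begin{corollary}[Constant schedule]\label{cor:omg}
In the stationary setting above, let A1 and A2 hold. Suppose that $s(1)$ can be held constant and can be reached from every level in $\mathcal S$ within a fixed number of periods. Then for every $\eta>0$ there are a vector $y_0\in H\Theta$ and a policy with $H\theta(t)=y_0$ for all $t$ such that
\[
J_\infty\le J_\infty^\star+4\beta\sigma^2k\bar\ell+\eta .
\]
If the hypotheses of the OMG guarantee also hold, then clusters that run OMG separately at boundary angles $y_0$ achieve
\[
J_\infty\le J_\infty^\star+\sum_iM_i/W_i+4\beta\sigma^2k\bar\ell+\eta .
\]
\end{corollary}

The vector $y_0$ depends on the law of the disturbances. Given $y_0$, the online phase needs no more distributional information than OMG does.

\section{Examples and Lower Bounds}\label{sec:ex}
\subsection{Star Feeders}
Join a root bus to $k$ hubs, and join each hub to $N$ leaves, so that $n=k(N+1)+1$. The root is one cluster. Each hub with its leaves is another, called a feeder. A schedule then fixes exactly the $k$ tie-line flows.

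\begin{theorem}[Storage forces a logarithm]\label{thm:lower}
Let $k,N\ge1$, $T>N$, $\beta,\sigma>0$ and $\eta\in(0,1)$. On this tree there is an instance satisfying Assumption~\ref{ass} for which an optimal policy has $\rho^2\le kN\sigma^2$ and
\[
\Pi\ \ge\ \frac{1-\eta}{2}\Big(1-\frac NT\Big)\,\beta\sigma^2k\,\log\Big(1+\frac N2\Big).
\]
The instance has ideal storages with $U=O_\eta(N\sigma)$, deterministic time-varying prices, and bounded errors that are independent across buses and periods. The lower bound also applies to every policy in which each cluster chooses its $u_i$ and $r_i$ from its own innovations.
\end{theorem}

As $N\to\infty$, $N/T\to0$ and $\eta\to0$, the upper bound $\kappa(1+\sqrt\ell)^2$ is within a factor $2+o(1)$ of this lower bound. In the instance, congestion lets each leaf deliver its accumulated error only once every $N$ periods. If the delivery is scheduled, an error that arrives $j$ periods before it must be cancelled within about $j$ periods. This costs about $\beta\sigma^2/(2j)$, and the sum over $j$ is the logarithm.

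Theorem~\ref{thm:static} is also tight up to its constant. Remove the leaves, give the root zero cost, and give each hub the cost $\beta r^2/2$ and an independent truncated Gaussian supply with variance close to $\sigma^2$. With large ratings $J^\star=0$, while the best schedule costs nearly $\beta\sigma^2k/2$.

\subsection{Nonsmooth Costs}
Take the same tree without storage. Let the root have zero cost and all other buses the cost $|r|$. Let the leaves have i.i.d.\ symmetric truncated Gaussian supplies, and choose ratings large enough to send all supply to the root. Then $J^\star=0$. A feeder with scheduled export $f$ pays at least $\E|\sum_i\delta_i-f|\ge\E|\sum_i\delta_i|$, which has order $\sqrt N$. Hence $\Pi=\Omega(\sqrt{nk})$. So A1 cannot be dropped, and Corollary~\ref{cor:lip} is tight up to a factor of order $\sqrt{\bar\ell}$.

\subsection{Discrete Disturbances}
Boundedness and independence cannot replace A2. Join $N$ leaves to a bus $h$ by lines of rating $1/2$, and to a bus $h'$ by lines of rating $1/N$. Join $h$ and $h'$ to a root by lines of rating $1$. All susceptances equal one and there is no storage. The root is one cluster and the rest is another, so $k=2$. Only the leaves have costs and supplies. Their cost $g$ is even, with $g'(r)=\max(-1,\min(2r,1))$, and their supplies are independent fair signs.

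Put $x=\theta_{h'}-\theta_h$. Each leaf exports an amount within $2/N$ of $x$. A schedule fixes $x$, so its cost is at least $N\,\E g(x-\delta_1)-2\ge Ng(1)-2$. A centralized controller can give every leaf the angle $\theta_{h'}$ and choose $x=\pm1/2$, at cost $Ng(1)-\frac12|\sum_i\delta_i|$. Hence $\Pi\ge\frac12\E|\sum_i\delta_i|-2=\Omega(\sqrt n)$.

\section{Conclusion and Future Directions}\label{sec:end}
Under Assumption~\ref{ass}, the value of real-time coordination between the clusters of a storage network is at most proportional to the number of boundary buses, up to a logarithm. Storage makes the logarithm necessary.

Several questions remain. (i) The results do not make the cluster problems tractable, and the mean schedule is only guaranteed to be about as good as the policy used to compute it. (ii) The sharp coefficient of $\kappa\ell$ lies between $1/2$ and $1$. (iii) Line outages and regime changes fall outside \eqref{eq:delta}. (iv) Large storages may smooth a nonsmooth cost, and we do not know when this restores a boundary law.

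\appendices

\section{Dynamic Programming and Preliminary Lemmas}\label{app:dp}
Let $\phi(t)=(\phi_{t'}(t))_{t'=t}^T$ be the forecast at time $t$:
\[
\phi_{t'}(t)=\mu(t')+\sum_{j\le t}D(t',j)\xi(j).
\]
Then $\phi_t(t)=\delta(t)$ and $\phi(t+1)=\phi(t)^++\Delta_{t+1}$, where $\phi^+$ drops the first block of $\phi$ and $\Delta_{t+1}$ is linear in $\xi(t+1)$. Put $V_{T+1}=0$ and
\begin{align*}
Q_t(s,u,\theta;\phi)&=g_t(u+L\theta-\phi_t)+\E\,V_{t+1}(\Lambda s+u;\phi^++\Delta_{t+1}),\\
V_t(s;\phi)&=\min_{u\in\mathcal U(s),\,\theta\in\Theta}Q_t(s,u,\theta;\phi),\qquad A_t=Q_t-V_t\ge0 .
\end{align*}
The set $\mathcal U(s)$ is a nonempty box with continuous endpoints and a convex graph. By backward induction, $Q_t$ and $V_t$ are continuous, jointly convex and of at most quadratic growth. Minimizers can be chosen Borel measurable, here and below \cite[Ch.~7]{BS}.

A \emph{randomized} policy may also use a random element $\omega$ that is independent of the innovations. For any such policy, $\xi(t+1)$ is independent of all variables up to time $t$. Hence $\E Q_t=\E g_t+\E V_{t+1}$ along its trajectory. Summing over $t$ gives $TJ(\pi)=\E V_1+\sum_t\E A_t$. Minimizing $Q_t$ in each period is therefore optimal, and every randomized policy satisfies
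\begin{equation}\label{eq:pdl}
T\,(J(\pi)-J^\star)=\sum_t\E\,A_t(s(t),u(t),\theta(t);\phi(t)).
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sep}]
The schedule fixes the tie-line flows within their ratings. Each remaining constraint and cost term involves the variables of one cluster, and the feasible angles of that cluster form a nonempty compact convex set. Apply the recursion above to the cluster, with its own storage levels and forecasts as the state. The forecast updates are independent of the past of the whole network. So \eqref{eq:pdl} holds for the cluster even under policies that observe all innovations, and minimizing its own $Q_t$ is optimal among them. Since each $D(t,j)$ is diagonal, this policy uses only the innovations in the cluster.
\end{IEEEproof}

\begin{lemma}\label{lem:root}
Let $\mathcal X$ be compact and convex. Let $Q$ be continuous and jointly convex on $\mathcal X\times\R^d$, with $Q(x,w)-\frac\beta2|w|^2$ concave in $w$. Then $A(x,w)=Q(x,w)-\min_{x'}Q(x',w)$ satisfies
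\[
\sqrt{A(x,w')}\le\sqrt{A(x,w)}+\sqrt{\beta/2}\,|w'-w| .
\]
\end{lemma}
\begin{IEEEproof}
The minimum is convex in $w$, so $A(x,w)-\frac\beta2|w|^2$ is concave in $w$. Thus for given $x,w$ there is a vector $p$ with
\[
0\le A(x,w+e)\le A(x,w)+p\cdot e+\tfrac\beta2|e|^2\quad\text{for all }e .
\]
Taking $e=-p/\beta$ gives $|p|^2\le2\beta A(x,w)$. The right side is therefore at most $(\sqrt{A(x,w)}+\sqrt{\beta/2}\,|e|)^2$.
\end{IEEEproof}

Under A1, both $Q_t-\frac\beta2|\phi|^2$ and $V_t-\frac\beta2|\phi|^2$ are concave in $\phi$. This follows by backward induction, because $|\phi|^2=|\phi_t|^2+|\phi^+|^2$ and concavity is preserved by expectations and minima. The constant $\beta$ does not grow with the horizon. Lemma~\ref{lem:root} gives
\begin{equation}\label{eq:rootA}
\sqrt{A_t(s,u,\theta;\phi)}\le\sqrt{A_t(s,u,\theta;\phi')}+\sqrt{\beta/2}\,|\phi-\phi'| .
\end{equation}
For the dispatch loss $a_t(\theta,z)=g_t(z+L\theta)-\min_{\theta'\in\Theta}g_t(z+L\theta')$, which is convex in $\theta$, it gives
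\begin{equation}\label{eq:roota}
\sqrt{a_t(\theta,z)}\le\sqrt{a_t(\theta,z')}+\sqrt{\beta/2}\,|z-z'| .
\end{equation}

The next estimate is standard; see \cite{KV} for linear $b$. Densities on a convex set are taken with respect to Lebesgue measure on its affine hull, or the unit mass if the set is a point.

\begin{lemma}\label{lem:gibbs}
Let $b$ be bounded and convex on a compact convex set $\mathcal Z\subset\R^k$, and let $X$ have density proportional to $e^{-b/\tau}$ on $\mathcal Z$, with $\tau>0$. Then $\E b(X)\le b(y)+k\tau$ for every $y\in\mathcal Z$.
\end{lemma}
\begin{IEEEproof}
We may assume $y=0$ and $b(0)=0$. Let $d=\dim\mathcal Z$ and $Z(c)=\int_{\mathcal Z}e^{-cb}$. For $0<\epsilon\le1$ we have $\epsilon\mathcal Z\subset\mathcal Z$ and $b(\epsilon x)\le\epsilon b(x)$, so $Z(c/\epsilon)\ge\epsilon^dZ(c)$. Thus $c^dZ(c)$ is nondecreasing. Its logarithmic derivative at $c=1/\tau$ is $d\tau-\E b(X)$.
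\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
The proof has two steps.
\begin{enumerate}
\item Perturb $\pi$ so that its boundary angles carry little information about $\xi=(\xi(1),\dots,\xi(T))$.
\item Show that such angles can be drawn in advance at a cost controlled by this information.
\end{enumerate}

\begin{lemma}[A policy with little boundary information]\label{lem:info}
In the setting of Theorem~\ref{thm:main}, let $\rho>0$ be any upper bound on the quantity $\rho$ defined there, and define $\ell$ from it. There is a randomized policy $\hat\pi$, with boundary path $Y=(H\hat\theta(t))_{t\le T}$, such that
\[
\E Y=\bar y,\qquad J(\hat\pi)\le J(\pi)+\kappa,\qquad I(Y;\xi)\le Tk\ell .
\]
Its decisions at time $t$ are Borel functions of $\xi(1),\dots,\xi(t)$ and $Y(t)$.
\end{lemma}
\begin{IEEEproof}
Write $z(t)=u^\pi(t)-\delta(t)$, $\bar z(t)=\E z(t)$ and $\rho_t^2=\E|z(t)-\bar z(t)|^2$, so that $\sum_t\rho_t^2\le T\rho^2$. Write $y^\pi(t)=H\theta^\pi(t)$, and set
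\[
\tau=\frac{\beta\rho^2}{2k},\qquad \epsilon=\frac{\kappa}{\kappa+3\beta\rho^2}.
\]
For $y\in H\Theta$ let
\[
b_t(y)=\min\{a_t(\theta,\bar z(t)):\theta\in\Theta,\ H\theta=y\},
\]
with minimizer $\vartheta_t(y)$. The function $b_t$ is bounded, convex and nonnegative. Economic dispatch means $a_t(\theta^\pi(t),z(t))=0$. By Jensen's inequality and \eqref{eq:roota},
\begin{equation}\label{eq:b}
b_t(\bar y(t))\le\E\,b_t(y^\pi(t))\le\beta\rho_t^2/2 .
\end{equation}

\emph{Construction.} Let $\mathcal Z_t\subset H\Theta$ be the convex hull of the support of $y^\pi(t)$. The mean $\bar y(t)$ lies in its relative interior. Hence the function
\[
w\mapsto\int_{\mathcal Z_t}\exp\big(w\cdot(y-\bar y(t))-b_t(y)/\tau\big)\,dy
\]
is coercive on the subspace parallel to $\mathcal Z_t$. At a minimizer $w_t$, the normalized integrand is a density $\nu_t$ with mean $\bar y(t)$. Draw $X(t)\sim\nu_t$, independently over $t$ and independently of $\xi$. Apply Lemma~\ref{lem:gibbs} to $b_t(y)-\tau w_t\cdot(y-\bar y(t))$ at the point $\bar y(t)$. With \eqref{eq:b}, this gives
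\begin{equation}\label{eq:bX}
\E\,b_t(X(t))\le\beta\rho_t^2/2+k\tau .
\end{equation}
The policy $\hat\pi$ uses the storage controls of $\pi$ and the angles
\[
\hat\theta(t)=(1-\epsilon)\theta^\pi(t)+\epsilon\,\vartheta_t(X(t))\in\Theta .
\]
Then $Y(t)=(1-\epsilon)y^\pi(t)+\epsilon X(t)$ has mean $\bar y(t)$. The variable $X(t)$ can be recovered from $Y(t)$ and $y^\pi(t)$, which proves the last claim of the lemma.

\emph{Cost.} The cost added in period $t$ is $a_t(\hat\theta(t),z(t))$. By convexity and \eqref{eq:roota}, it is at most
\[
\epsilon\,a_t(\vartheta_t(X(t)),z(t))\le\epsilon\big(2b_t(X(t))+\beta|z(t)-\bar z(t)|^2\big).
\]
By \eqref{eq:bX}, its expected time average is at most $\epsilon(2\beta\rho^2+2k\tau)=3\epsilon\beta\rho^2\le\kappa$.

\emph{Information.} Given $\xi$, the $Y(t)$ are independent and lie in $\mathcal Z_t$. The conditional density of $Y(t)$, evaluated at $Y(t)$, is $\epsilon^{-d_t}\nu_t(X(t))$, where $d_t=\dim\mathcal Z_t\le k$. Mutual information is at most the expected divergence of the conditional law from any fixed law. Using the product of the $\nu_t$ as that law,
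\[
I(Y;\xi)\le\sum_t\E\log\frac{\epsilon^{-d_t}\nu_t(X(t))}{\nu_t(Y(t))}
\le\sum_t\Big(k\log\frac1\epsilon+\frac{\E[b_t(Y(t))-b_t(X(t))]}{\tau}\Big).
\]
The terms in $w_t$ cancel because $\E Y(t)=\E X(t)$. Convexity and $b_t\ge0$ give $b_t(Y(t))-b_t(X(t))\le b_t(y^\pi(t))$. By \eqref{eq:b}, the sum is at most $Tk\log(1/\epsilon)+Tk=Tk\ell$.
\end{IEEEproof}

\begin{lemma}[Drawing the boundary path in advance]\label{lem:sim}
Let Assumption~\ref{ass} hold. Let $\hat\pi$ be a randomized policy with boundary path $Y$, whose decisions at time $t$ are $\psi_t(\xi(1),\dots,\xi(t),Y)$ for Borel maps $\psi_t$. Then
\[
\sqrt{\Js(\E Y)-J^\star}\le\sqrt{J(\hat\pi)-J^\star}+\sqrt{\beta\sigma^2I(Y;\xi)/T}.
\]
\end{lemma}
\begin{IEEEproof}
Assume $I(Y;\xi)<\infty$. Let $q_t(\cdot\mid Y,\xi_{<t})$ be the conditional law of $\xi(t)$ given the whole path $Y$ and the earlier innovations. Since the innovations are independent, the chain rule gives
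\begin{equation}\label{eq:chain}
I(Y;\xi)=\sum_t\E\,\KL\big(q_t(\cdot\mid Y,\xi_{<t})\,\big\|\,P_t\big).
\end{equation}

\emph{Construction.} Define a randomized policy $\pi'$ as follows. Before period $1$, draw $Y'$ with the law of $Y$, independently of $\xi$. In period $t$, simulated innovations $\xi'_{<t}$ have already been built. Take a $W_2$-optimal coupling of $P_t$ and $q_t(\cdot\mid Y',\xi'_{<t})$, chosen measurably in its marginals \cite[Corollary 5.22]{Villani}. Observe the real innovation $\xi(t)$. Using fresh randomness, draw $\xi'(t)$ from this coupling conditioned on its first coordinate being $\xi(t)$. Then apply the decisions $\psi_t(\xi'(1),\dots,\xi'(t),Y')$.

The innovation $\xi(t)$ has law $P_t$ and is independent of everything generated earlier. So, given the past, $\xi'(t)$ has law $q_t(\cdot\mid Y',\xi'_{<t})$. By induction, $(Y',\xi')$ has the same law as $(Y,\xi)$. The constraints on $u$ and $\theta$ do not involve the disturbances. Hence $\pi'$ is feasible and its boundary path is $Y'$. By A2 and \eqref{eq:chain}, the errors $e(t)=\xi(t)-\xi'(t)$ satisfy
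\begin{equation}\label{eq:e}
\sum_t\E|e(t)|^2\le2I(Y;\xi).
\end{equation}

\emph{Cost.} Let $\phi'(t)$ be the forecasts computed from $\xi'$. By A3 and Young's convolution inequality,
\begin{equation}\label{eq:phi}
\sum_t|\phi(t)-\phi'(t)|^2\le\sum_{h\ge0}\sum_t\Big(\sum_{j\le t}\alpha_{t+h-j}|e(j)|\Big)^2\le\sigma^2\sum_j|e(j)|^2 .
\end{equation}
Let $x'(t)$ collect the storage levels and decisions of $\pi'$. Apply \eqref{eq:pdl} to $\pi'$, and apply it to $\hat\pi$ using the equality of laws:
\[
\sum_t\E A_t(x'(t);\phi(t))=T(J(\pi')-J^\star),\qquad
\sum_t\E A_t(x'(t);\phi'(t))=T(J(\hat\pi)-J^\star).
\]
Now \eqref{eq:rootA}, Minkowski's inequality, \eqref{eq:e} and \eqref{eq:phi} give
\[
\sqrt{T(J(\pi')-J^\star)}\le\sqrt{T(J(\hat\pi)-J^\star)}+\sqrt{\beta\sigma^2I(Y;\xi)} .
\]

\emph{Removing the randomization.} The decisions of $\pi'$ at time $t$ are functions of $\xi(1),\dots,\xi(t)$ and of an independent element $\omega$, which consists of $Y'$ and the fresh randomness. Average them over $\omega$. The resulting policy is causal. It is feasible because the dynamics are linear and the constraints convex, and its boundary path is $\E Y'=\E Y$. By Jensen's inequality its cost is at most $J(\pi')$.
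\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:info} and~\ref{lem:sim} give \eqref{eq:main}; if $\rho=0$, let the upper bound in Lemma~\ref{lem:info} tend to zero. For the last inequality in \eqref{eq:law}, note that $\Var u_i(t)\le U^2$ and $\Var\delta_i(t)\le\sum_l\alpha_l^2\le\sigma^2$. Hence $\rho^2\le n(U+\sigma)^2$ and $1\le\ell\le\bar\ell$.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:static} and the Corollaries}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:static}]
Without storage the periods decouple. Fix $t$ and let $z=-\delta(t)$, with law $P$. This is a $\sigma$-Lipschitz function of $\xi$, so $W_2(Q,P)^2\le2\sigma^2\KL(Q\|P)$ for all $Q$. Put
\[
b(y,z)=\min\{a_t(\theta,z):\theta\in\Theta,\ H\theta=y\}.
\]
Scheduling $y$ loses $\E b(y,z)$ in this period. The function $b$ is convex in $y$ with minimum zero, and $\sqrt b$ is $\sqrt{\beta/2}$-Lipschitz in $z$ by \eqref{eq:roota}.

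Let $\tau=3\beta\sigma^2$. Given $z$, draw $Y$ from the density $p(y\mid z)\propto e^{-b(y,z)/\tau}$ on $H\Theta$. Let $z'\sim P$ be independent of $Y$, and put $c_0=\E b(Y,z)$ and $c_1=\E b(Y,z')$. Lemma~\ref{lem:gibbs} gives $c_0\le k\tau$. By Jensen's inequality, the marginal density of $Y$ satisfies $\log p(y)\ge\E\log p(y\mid z')$. Therefore, as in \cite{Aminian},
\[
0\le I(Y;z)\le\E\log p(Y\mid z)-\E\log p(Y\mid z')=(c_1-c_0)/\tau .
\]
The logarithms of the normalizing constants cancel; they are integrable because $b$ grows at most quadratically in $z$.

For each value of $Y$, couple the conditional law of $z$ optimally with $P$. The Lipschitz bound and Minkowski's inequality give
\[
\sqrt{c_1}-\sqrt{c_0}\le\sqrt{\beta\sigma^2I(Y;z)}\le\sqrt{(c_1-c_0)/3}.
\]
It follows that $3(\sqrt{c_1}-\sqrt{c_0})\le\sqrt{c_1}+\sqrt{c_0}$, so $c_1\le4c_0\le12\beta\sigma^2k$. Some value $y$ of $Y$ has $\E b(y,z')\le c_1$.
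\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:lip}]
For $\beta>0$, replace each cost $g$ by its Moreau envelope $g^\beta(r)=\min_x\{g(x)+\frac\beta2(r-x)^2\}$. The envelope satisfies A1 and $0\le g-g^\beta\le c^2/(2\beta)$. By \eqref{eq:law}, $\Pi\le nc^2/(2\beta)+4\beta\sigma^2k\bar\ell$. Since $\bar\ell$ does not depend on $\beta$, minimizing over $\beta$ gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:omg}]
Let $J_T^\star$ be the optimal value for horizon $T$, so that $\limsup_TJ_T^\star\le J_\infty^\star$. Take the scheduled policy given by \eqref{eq:law}. Append a fixed number $T_0$ of periods, with $\theta=0$, that return the storages to $s(1)$. Repeat this block of length $T'=T+T_0$ forever. The average cost is at most $J_T^\star+4\kappa\bar\ell+O(1/T)$.

Form $T'$ copies of this policy, where copy $j\in\{0,\dots,T'-1\}$ first holds $s(1)$ for $j$ periods with $\theta=0$. Average their decisions. By convexity the result is feasible and obeys the same cost bound. From period $T'$ on, its boundary angles equal $y_0=\frac1{T'}\sum_{t\le T}\bar y(t)$. In the earlier periods, replace its angles by any $\theta\in\Theta$ with $H\theta=y_0$, which does not change $J_\infty$. Taking $T$ large proves the first claim. The second follows from the OMG guarantee applied to the problem with $H\theta=y_0$.
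\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}
By scaling, assume $\beta=\sigma=1$.

\emph{The instance.} At the leaves, let the $\xi_i(t)$ be independent standard Gaussians conditioned on $[-a,a]$. Choose $a$ so that their variance $v\le1$ is at least $1-\eta$. The hubs and the root have no innovations, supply or storage. Put
\[
F=2aN,\qquad h_N=\sum_{j=2}^{N+1}\frac1j\ge\log\Big(1+\frac N2\Big),\qquad K=2a\,h_N,\qquad p(t)=K(T+1-t).
\]
Each leaf has an initially empty ideal storage with levels in $[0,F]$ and controls in $[-F,F]$. Leaf lines have rating $F$, tie lines have rating $NF$, and all susceptances are one.

Number the leaves of each feeder $1,\dots,N$. The \emph{deadlines} of leaf $i$ are the periods $t\equiv i\pmod N$, together with $T$. Let $q_i(t)$ be the value of $p$ at the first deadline at or after $t$, and put $q_i(T+1)=0$. The supply of leaf $i$ is $a+\xi_i(t)$ at its deadlines and $F+a+\xi_i(t)$ otherwise. The costs are $q_i(t)r+r^2/2$ at leaf $i$, $p(t)r+r^2/2$ at a hub, and $p(t)r$ at the root. Assumption~\ref{ass} holds.

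\emph{The centralized optimum.} Let $f_i(t)$ be the export of leaf $i$. Then $r_i=u_i+f_i-\delta_i$ at each leaf, and the hubs and the root together generate $-\sum_if_i$. Summing by parts in $t$, the total cost of any policy equals a term that does not depend on the policy, plus
\begin{equation}\label{eq:slack}
\sum_{t,i}\big(p(t)-q_i(t)\big)\big(F-f_i(t)\big)
+\sum_{t,i}\big(q_i(t)-q_i(t+1)\big)s_i(t+1)
+\frac12\sum_t\sum_{j\ne\text{root}}r_j(t)^2 ,
\end{equation}
where $i$ ranges over all leaves. The first coefficient is zero at deadlines and at least $K$ otherwise. The second is at least $K$ at deadlines and zero otherwise. Call $F-f_i(t)$ off deadlines and $s_i(t+1)$ at deadlines the \emph{slacks}. All slacks are nonnegative.

Consider the policy that generates only at the root. Off deadlines, each leaf exports $F$ and stores $a+\xi_i(t)\in[0,2a]$. At a deadline it exports its supply and everything it has stored, which is at most $F$. This policy is feasible and makes \eqref{eq:slack} zero, so it is optimal. Under it $u_i-\delta_i=-f_i$, and each innovation enters exactly one export. Thus $\rho^2=kNv\le kN$. For any other policy, $T(J-J^\star)$ is the expectation of \eqref{eq:slack}.

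\emph{Scheduled policies.} Suppose that the tie-line flows are deterministic, and fix a feeder with hub $h$. For $N\le d\le T-1$, exactly one of its leaves, say $i$, has deadline $d$. Let $\mathcal T_d=\{d-N+1,\dots,d\}$. Add the balance equations of leaf $i$ over $\mathcal T_d$ to that of the hub at time $d$. This gives
\begin{equation}\label{eq:window}
\sum_{t\in\mathcal T_d}\big(\xi_i(t)+r_i(t)\big)+r_h(d)=\text{constant}+\zeta_d,
\end{equation}
where
\[
\zeta_d=s_i(d+1)-s_i(d-N+1)-\sum_{t\in\mathcal T_d\setminus\{d\}}(F-f_i(t))-\sum_{j\ne i}(F-f_j(d))
\]
and $j$ ranges over the other leaves of the feeder. Every term of $\zeta_d$ is, up to sign, a slack or the initial level zero. Each slack occurs in at most two of the $\zeta_d$. Writing $m_d=\E|\zeta_d|$, the slacks of the feeder therefore contribute at least $\frac K2\sum_dm_d$ to the expectation of \eqref{eq:slack}.

Multiply \eqref{eq:window} by $\xi_i(t)$, for $t\in\mathcal T_d$, and take expectations. Decisions made before $t$ are independent of $\xi_i(t)$, so
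\[
\sum_{t'=t}^d\E[r_i(t')\xi_i(t)]+\E[r_h(d)\xi_i(t)]\le-(v-a\,m_d).
\]
There are $d-t+2$ terms on the left. By the Cauchy--Schwarz inequality, their squares sum to at least $\max(v-am_d,0)^2/(d-t+2)$. Sum over $t\in\mathcal T_d$ and apply Bessel's inequality with the orthonormal variables $\xi_i(t)/\sqrt v$:
\[
\sum_{t'\in\mathcal T_d}\E\,r_i(t')^2+\E\,r_h(d)^2\ \ge\ \frac{\max(v-am_d,0)^2}{v}\,h_N\ \ge\ (v-2am_d)\,h_N .
\]
Different $d$ involve different generation variables. The feeder thus contributes at least
\[
\sum_{d=N}^{T-1}\Big(\frac12(v-2am_d)h_N+\frac K2m_d\Big)=\frac12(T-N)\,v\,h_N .
\]
Summing over the $k$ feeders and dividing by $T$ proves the bound.

Finally, suppose that each cluster chooses its $u_i$ and $r_i$ from its own innovations. The exports of the $k$ feeders in a given period are then bounded and independent. Their sum is minus the generation at the root, which is deterministic. Each export therefore has zero variance, and the bound above applies. \hfill$\blacksquare$

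\end{document}
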